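# The Minimax Rate of Robust Regression on Gaussian Curves: Case of α-Mixing Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax integrated error of robust regression with a bounded score on a functional covariate observed over an α-mixing random field. The covariate has a density, bounded above and below, with respect to a known Gaussian law that satisfies two regularity conditions of index $H$. These cover Hilbert norms with eigenvalues of order $j^{-2H-1}$, and fractional Brownian motion with the uniform norm. For Hölder smoothness $s>0$, a proportion $\varepsilon$ of outlying responses and polynomial mixing of any order, the rate for $\hat{\mathbf n}$ sites is $(\log\hat{\mathbf n})^{-\kappa}+\varepsilon$, where $\kappa=Hs+\min\{s,(s+1)/2\}$. The first term is smaller than the small ball rate $(\log\hat{\mathbf n})^{-Hs}$. For slower mixing rates that satisfy a doubling condition we also find the exact order, and show that polynomial decay is necessary for the rate of independent data. Estimators that are uniformly Lipschitz in the responses cannot reach the exponent $\kappa$.

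**Keywords:** Spatial data, Functional data, Robust regression, Minimax rate, Bias reduction, Strong mixing.

**AMS Mathematics Subject Classification 2020:** 62G08, 62G35, 62R10, 62M40, 62C20.

---

## 1. Introduction

In the environmental and earth sciences one often records a curve and a scalar response at each site of a region. The records are spatially dependent, and some responses are aberrant. General accounts of such data are **(Cressie. 1993)** and **(Ferraty and Vieu. 2006)**.

For this situation, **(Abeidallah, Belguerna and Laala. 2022)** combine the M-estimation of **(Huber. 1964)** with the functional local linear fit of **(Barrientos-Marin, Ferraty and Vieu. 2010)**. At a fixed curve $x$, their error bound is a power of the bandwidth $h$ plus $\{\log\hat{\mathbf n}/(\hat{\mathbf n}\phi_x(h))\}^{1/2}$, where $\phi_x(h)$ is the small ball probability. Their purpose is to reduce bias while resisting outliers, yet the bias bound has the same order as for a local constant fit. This raises two questions. How far can a robust estimator reduce the bias? How much spatial mixing does it need?

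We answer both for the integrated error, that is, for prediction at a new curve, when the design is comparable to a known, regular Gaussian law. For Brownian curves, with any $L^p$ norm, $2\le p\le\infty$, polynomial mixing and no outliers, the answer is as follows.

| Smoothness | Small ball rate $h^s$ | Minimax integrated rate |
|---|---|---|
| $s\le1$ | $(\log\hat{\mathbf n})^{-s/2}$ | $(\log\hat{\mathbf n})^{-3s/2}$ |
| $s\ge1$ | $(\log\hat{\mathbf n})^{-s/2}$ | $(\log\hat{\mathbf n})^{-s-1/2}$ |

The closest earlier work concerns independent data. Lower bounds of small ball or metric entropy type hold at a fixed curve **(Mas. 2012)** and for a least favourable design **(Meister. 2016)**. Pointwise upper bounds for local polynomials are given in **(Ferraty and Nagy. 2022)** and **(Jirak, Kneip, Meister and Pahl. 2025)**. For the integrated error, Lipschitz maps and a Hilbert covariate with eigenvalues $j^{-\tau}$, **(Adcock, Maier and Parhi. 2025)** place the minimax risk between $\exp(-C\sqrt{\log n})$ and $(\log n/\log\log n)^{-(\tau-1)/2}$. They allow Hilbert-valued responses and a free choice of design, which we do not treat. For real responses and Gaussian design we obtain $(\log n)^{-(\tau+1)/2}$.

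With a Hilbert norm and $s=1$, the natural tools are the Gaussian Poincaré inequality and Hermite truncation, as in **(Adcock, Griebel and Maier. 2024)** and, in finite dimension, **(Bizeul and Klartag. 2025)**. For the uniform norm that route loses a factor $\sqrt{\log n}$. We use instead a logarithmic spectral inequality. It starts from the $L^1$ semigroup bound of **(Ledoux. 1994)**, which was applied to learning in **(Klivans, O'Donnell and Servedio. 2008)**, and it is in the spirit of the entropy–influence question of **(Friedgut and Kalai. 1996)**. We also borrow randomized rounding from **(Impagliazzo, Lei, Pitassi and Sorrell. 2022)**, and Gács's decomposition of a sparse random set as presented in **(Durand, Romashchenko and Shen. 2012)**.

Section 2 describes the model and the estimator. Section 3 lists the hypotheses, Section 4 states the results, and Section 5 proves them.

## 2. Presentation of the spatial data and the robust estimator

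Let $(\mathcal F,\|\cdot\|)$ be a separable Banach space with a known centred Gaussian measure $\gamma$. We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field in $\mathcal F\times\mathbb R$, each term distributed as $(X,Y)$. It is observed on
$$I_{\mathbf n}=\{\mathbf i:1\le i_k\le n_k,\ k=1,\dots,N\}.$$
Put $\hat{\mathbf n}=n_1\cdots n_N$ and $n=\max_k n_k$. The ratios $n_j/n_k$ stay bounded as $n\to\infty$.

We use the mixing condition of **(Tran. 1990)**. There is a nonincreasing $\varphi$, tending to zero, such that for disjoint finite sets $E,E'$ and events $A\in\sigma(Z_{\mathbf i}:\mathbf i\in E)$, $B\in\sigma(Z_{\mathbf i}:\mathbf i\in E')$,
$$|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\min(\operatorname{Card}E,\operatorname{Card}E')\,\varphi(\operatorname{dist}(E,E')).\tag{1}$$

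Given $X=x$, the law of $Y$ is $(1-\varepsilon)F_x+\varepsilon Q_x$. Here $0\le\varepsilon\le1/2$ and the outlier law $Q_x$ is arbitrary. Fix a nondecreasing score $\psi:\mathbb R\to[-1,1]$ taking both signs. The robust regression $\theta(x)$ is the zero of
$$\Gamma(x,t)=\int\psi(y-t)\,F_x(dy).$$
Conditional medians, quantiles and Huber functionals are examples.

For $s>0$, let $q$ be the integer with $q<s\le q+1$. The class $\Sigma_s$ consists of the $q$ times Fréchet differentiable $f:\mathcal F\to\mathbb R$ such that, for all $x,y$,
$$\|D^if(x)\|\le1\quad(0\le i\le q),\qquad\|D^qf(x)-D^qf(y)\|\le\|x-y\|^{s-q}.$$
Derivatives carry their norms as multilinear forms. Let $\Pi$ be the metric projection of $L^2(\gamma)$ onto the closure of the convex set $\Sigma_s$.

The estimator depends on a number $M>1$, a step $\tau_0$, and a space $V\subset L^2(\gamma)$ of dimension at most $M$, all chosen in Section 5. Let $(v_l)$ be an orthonormal basis of $V$, and put $\Omega=\{x:\sum_lv_l(x)^2\le M^2\}$. Let $\zeta_{k,l}$ be independent uniform variables on $[0,1]$, independent of the data. Starting from $f_0=0$, define
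$$\hat c_{k,l}=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in I_{\mathbf n}}\psi\big(Y_{\mathbf i}-f_k(X_{\mathbf i})\big)(v_l1_\Omega)(X_{\mathbf i}),\qquad f_{k+1}=\Pi\Big(f_k+\tau_0\sum_l\frac{\lfloor M\hat c_{k,l}+\zeta_{k,l}\rfloor}{M}\,v_l\Big).\tag{2}$$
We set $\hat\theta=f_K$ with $K=\lceil\log M\rceil$. Only countably many iterates can occur, and for each we fix a Borel version bounded by one.

## 3. Hypotheses

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\mathbf n$, on $\varepsilon$, or on the auxiliary integer $d$.

**(H1)** The measure $\gamma$ is the law of $\sum_{k\ge0}\sum_{j\in J_k}\xi_je_j$, where the $\xi_j$ are independent standard normal variables, $e_j\in\mathcal F$, and the blocks $J_k$ are disjoint. For some $H>0$ and all real $t_j$,
$$\operatorname{Card}J_k\le C2^k,\qquad\Big\|\sum_{j\in J_k}t_je_j\Big\|\le\sigma_k\max_{j\in J_k}|t_j|,\qquad\sigma_k=C2^{-kH}.$$

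**(H2)** Some bounded linear map from $\mathcal F$ to a Hilbert space sends $\gamma$ to a law whose covariance eigenvalues satisfy $\lambda_j\ge cj^{-2H-1}$.

**(H3)** The law of $X$ has a density $\pi$ with respect to $\gamma$, and $1/a_2\le\pi\le a_2$.

**(H4)** We have $\theta\in\Sigma_s$. For $|t|\le1$,
$$\Gamma(x,t)=a(x,t)(\theta(x)-t)\quad\text{with}\quad0<a_0\le a(x,t)\le a_1.$$

We choose $a_0,a_1$ so that Gaussian errors are allowed. Precisely, let $\mathfrak g$ be the $N(\mu,1)$ density, where $\mu$ is determined by $\int\psi\,\mathfrak g=0$, and put $\Gamma_0(t)=\int\psi(y-t)\mathfrak g(y)\,dy$. We require $a_0<-\Gamma_0'<a_1$ on $[-2,2]$. The *Gaussian submodel* has independent observations, $\pi=1$ and $F_x=N(\theta(x)+\mu,1)$.

### Comments on hypotheses

Condition (H1) is used for the upper bound and (H2) for the lower bounds. Both hold in the following cases.

(a) $\mathcal F$ is a Hilbert space and $\lambda_j\asymp j^{-2H-1}$. Use the Karhunen–Loève series in dyadic blocks.

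(b) $\gamma$ is Wiener measure on $C[0,1]$ or on $L^p[0,1]$, $2\le p<\infty$, with $H=1/2$. Use the Lévy–Ciesielski series and the embedding into $L^2$.

(c) $\gamma$ is the law of fractional Brownian motion of index $H$ on the same spaces. Condition (H2) follows from **(Bronski. 2003)**. For (H1), use the series of **(Meyer, Sellan and Taqqu. 1999)**, with terms $2^{-iH}\{\Psi(2^it-l)-\Psi(-l)\}$, $i,l\in\mathbb Z$, where $\Psi$ is a Schwartz function. Put the terms with $i\ge0$ and $|l|\le2^{i+1}$ in block $i$. The remaining terms, listed by increasing $|i|+|l|$, have norms decaying faster than any power. Put the $j$th of them in block $\lfloor\log_2j\rfloor$.

By whitening the first $d$ principal components, (H2) gives linear maps
$$W_d:\mathcal F\to\mathbb R^d,\qquad\gamma\circ W_d^{-1}=N(0,I_d),\qquad\|W_d\|\le1/\ell_d,\qquad\ell_d=cd^{-H-1/2}\le1.\tag{3}$$
Taking $d$ to be a small multiple of $h^{-1/H}$ gives $\phi_x(h)\le C\exp(-ch^{-1/H})$. Kernel methods therefore need $h\ge c(\log\hat{\mathbf n})^{-H}$, and a bias bound $h^s$ is at best of order $(\log\hat{\mathbf n})^{-Hs}$.

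The density $\pi$ and the error law are unknown and need no regularity in $x$. For the median, the condition on $\Gamma$ holds when the conditional density lies between $a_0/2$ and $a_1/2$ on $[-1,1]$. We assume nothing about joint small ball probabilities.

## 4. Main results

Put
$$\kappa=Hs+\min\Big\{s,\frac{s+1}2\Big\},\qquad\mathcal R_{\mathbf n}=\inf_{\tilde\theta}\ \sup\ \mathbb E\|\tilde\theta-\theta\|_2 .$$
The supremum is over all fields satisfying (1), (H3) and (H4), with $\gamma,\varphi,\psi,\varepsilon,a_0,a_1,a_2$ given.

**Theorem 1.** *Assume (H1), (H2), and $\varphi(t)=O(t^{-\delta})$ for some $\delta>0$. Then, for large $n$ and uniformly in $\varepsilon\in[0,1/2]$,*
$$\mathcal R_{\mathbf n}\asymp(\log\hat{\mathbf n})^{-\kappa}+\varepsilon .$$
*The estimator (2) attains this rate without knowledge of $\varepsilon$. The lower bound already holds in the Gaussian submodel.*

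**Theorem 2.** *Assume (H1), (H2), and $\varphi(2t)\ge c\,\varphi(t)>0$ for $t\ge1$. Then, for large $n$ and uniformly in $\varepsilon\in[0,1/2]$,*
$$\mathcal R_{\mathbf n}\asymp\Big(\log\frac1{\varphi(n)}\Big)^{-\kappa}+\varepsilon ,$$
*and (2) attains this rate. In particular, for such $\varphi$ and $\varepsilon=0$, the rate of independent data is attainable if and only if $\varphi(t)=O(t^{-\delta})$ for some $\delta>0$.*

For example, a logarithmic mixing rate gives the order $(\log\log\hat{\mathbf n})^{-\kappa}+\varepsilon$.

**Theorem 3.** *Assume (H2), and let $\Lambda\ge1$. Suppose that, for all covariates and every $x$, changing the responses from $(Y_{\mathbf i})$ to $(Y'_{\mathbf i})$ changes $\tilde\theta(x)$ by at most $\Lambda\max_{\mathbf i}|Y_{\mathbf i}-Y'_{\mathbf i}|$. Then, in the Gaussian submodel with $\varepsilon=0$ and for large $n$,*
$$\sup_{\theta\in\Sigma_s}\mathbb E\|\tilde\theta-\theta\|_2\ge c\,(\Lambda^2\log\hat{\mathbf n})^{-(H+1/2)\min(s,1)}.$$

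This exponent is smaller than $\kappa$ for every $s$, and it stops improving at $s=1$. Theorem 3 applies with $\Lambda=1$ to local constant M-estimators with a convex loss and nonnegative weights depending only on the covariates, because the smallest minimizer is monotone and shift equivariant. It also applies to linear smoothers whose weights have bounded absolute sum, such as a well-conditioned two-parameter local least squares fit.

The upper bounds use (1) only for pairs of single sites. The lower bounds are proved for the $L^1(\gamma)$ error, so the same orders hold in $L^p(\gamma)$ for $1\le p\le2$. We make no claim about the error at a fixed curve, or about the cost of computing $\Pi$.

## 5. Proofs

We use the following standard facts; see **(Adler and Taylor. 2007)** for the Gaussian inequalities. Let $G$ be a Gaussian vector in a Hilbert space, whose covariance operator has norm $\lambda$, and let $\Phi$ be $L$-Lipschitz. Then $\operatorname{Var}\Phi(G)\le L^2\lambda$, and each tail of $\Phi(G)-\mathbb E\Phi(G)$ beyond $t$ has probability at most $\exp(-t^2/(2L^2\lambda))$. The same tail bound holds for the supremum of a centred Gaussian process, with its largest variance in place of $L^2\lambda$.

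We begin with a spectral inequality.

**Lemma 1.** *Let $\xi$ be standard normal in $\mathbb R^D$. Let $u$ be bounded and Lipschitz, with coefficients $\hat u_\nu$, $\nu\in\{0,1,\dots\}^D$, in the orthonormal Hermite basis. For every $j$ and every $b>0$,*
$$\sum_\nu\hat u_\nu^2\log(1+b\nu_j)\le\min\Big\{b\,\mathbb E(\partial_ju)^2,\ 6\sqrt b\ \mathbb E|u\,\partial_ju|\Big\}.$$

### Proof of Lemma 1

The first bound follows from $\log(1+t)\le t$ and $\sum_\nu\nu_j\hat u_\nu^2=\mathbb E(\partial_ju)^2$.

For the second, fix $t>0$ and define $\omega\in(0,\pi/2)$ by $\cos\omega=e^{-t}$, so that $\omega\le\sqrt{2t}$. Obtain $\xi'$ from $\xi$ by replacing $\xi_j$ with $\xi_j\cos\omega+\tilde\xi\sin\omega$, where $\tilde\xi$ is an independent standard normal variable. Along this rotation the position is standard normal, and the velocity of the $j$th coordinate is an independent standard normal variable. Hence $\mathbb E|v(\xi)-v(\xi')|\le\omega\,\mathbb E|\partial_jv|$ for Lipschitz $v$.

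Take $v=u|u|$ and use $(y-z)^2\le2\big|y|y|-z|z|\big|$. By Mehler's formula,
$$\sum_\nu\hat u_\nu^2(1-e^{-t\nu_j})=\tfrac12\,\mathbb E\big(u(\xi)-u(\xi')\big)^2\le2\sqrt{2t}\ \mathbb E|u\,\partial_ju|.$$
Put $t=by$ and integrate against $e^{-y}dy/y$ on $(0,\infty)$. The left side becomes the required sum. The constant on the right is $2\sqrt{2\pi}<6$. ∎

### Proof of Theorem 1

The theorem rests on the next two lemmas, which are proved afterwards. Write $[t]_b=\max(-b,\min(t,b))$.

**Lemma 2.** *Assume (H1), and fix $\eta\in(0,1)$. For every sufficiently large power of two $d$, there is a space $V_d\subset L^2(\gamma)$ with $\dim V_d\le e^{C_\eta d}$ such that*
$$\operatorname{dist}(g,V_d)\le\eta\|g\|_2+Cd^{-\kappa}\qquad\text{for all }g\in\Sigma_s.$$

**Lemma 3.** *Assume (H2). For every large $d$ there are a random element $f$ of $\Sigma_s$, a Gaussian process $G$ on $\mathcal F$, and a number $b\in[1,C\sqrt d]$ with the following properties. The constant $c_1>0$ does not depend on $d$.*

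*(i) Each $G(x)$ is standard normal, and the covariance operator of $G$ in $L^2(\gamma)$ has norm at most $5^{-d/4}$.*

*(ii) We have $|f|\le c_1bd^{-\kappa}$, and $bd^{-\kappa}\to0$ as $d\to\infty$.*

*(iii) With $f^\circ=c_1d^{-\kappa}[G]_b$, we have $\mathbb P(f(x)\ne f^\circ(x))\le e^{-d}$ for every $x$.*

Lemma 2 approximates a function only up to a fraction of its own norm. This is why the estimator iterates and projects back onto the class.

**Upper bound.** Put
$$\varpi=\inf_{R\ge1}\Big\{\frac{(3R)^N}{\hat{\mathbf n}}+\varphi(R)\Big\},\qquad M=\varpi^{-1/8},\qquad\tau_0=\frac1{a_1a_2},\qquad\eta=\frac{a_0}{4a_1a_2^2}.$$
Take $V=V_d$, where $d$ is the largest power of two with $e^{C_\eta d}\le M$. Then $d\asymp\log M$. Let $P$ be the orthogonal projection onto $V$.

Define $f_k^*$ by the recursion (2), with the same $\zeta_{k,l}$, but with each empirical mean replaced by the corresponding expectation $c^*_{k,l}$ over $(X,Y)$. These iterates do not depend on the data.

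Let $g=\theta-f_k^*$. By Markov's inequality, $\gamma(\Omega^c)\le1/M$. The rounding errors have total $L^2$ norm at most $M^{-1/2}$. Hence (H3) and (H4) give
$$f^*_{k+1}=\Pi\big(f_k^*+P(Ag)+e\big),\qquad\|e\|_2\le C(\varepsilon+M^{-1/2}),$$
where $A(x)=\tau_0(1-\varepsilon)\pi(x)a(x,f_k^*(x))$ lies in $[2\eta,1]$.

The map $\Pi$ is a contraction that fixes $\theta$. Also $g/2$ lies in the closure of $\Sigma_s$, to which Lemma 2 extends by continuity. Therefore
$$\begin{aligned}\|\theta-f^*_{k+1}\|_2&\le\|P((1-A)g)\|_2+\|g-Pg\|_2+\|e\|_2\\&\le(1-\eta)\|\theta-f_k^*\|_2+C(d^{-\kappa}+\varepsilon+M^{-1/2}).\end{aligned}$$
Since $(1-\eta)^K\le M^{-\eta}$, we obtain $\|\theta-f_K^*\|_2\le C\{(\log M)^{-\kappa}+\varepsilon\}$.

We now compare the two recursions. Let $\bar c_{k,l}$ be the empirical mean in (2) computed at $f_k^*$. Given the rounding variables, it is the average of a fixed function of $Z_{\mathbf i}$ bounded by $M$. Two such terms have covariance at most $4M^2\varphi(|\mathbf i-\mathbf j|)$ when $\mathbf i\ne\mathbf j$. Splitting the pairs at distance $R$ gives
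$$\mathbb E|\bar c_{k,l}-c^*_{k,l}|\le2M\sqrt\varpi=2M^{-3}.$$
The variable $\zeta_{k,l}$ is independent of both numbers, so their rounded values differ with probability at most $2M^{-2}$. With probability at least $1-2K/M$, all the rounded values agree. On that event $f_k=f_k^*$ for all $k$, by induction. As $|\hat\theta-\theta|\le2$ always,
$$\mathbb E\|\hat\theta-\theta\|_2\le C\big\{(\log(1/\varpi))^{-\kappa}+\varepsilon\big\}.\tag{4}$$
Under polynomial mixing, $R=\hat{\mathbf n}^{1/(N+\delta)}$ gives $\varpi\le C\hat{\mathbf n}^{-\delta/(N+\delta)}$. This proves the upper bound.

**Lower bound.** Let $G'$ be an independent copy of $G$ in Lemma 3. The variable $\|[G]_b-[G']_b\|_1$ has mean at least an absolute constant $c_0>0$, and it is a $\sqrt2$-Lipschitz function of $(G,G')$. By (i), it is smaller than $c_0/2$ with probability at most $\exp(-c5^{d/4})$. By (ii) and (iii), $\mathbb E\|f-f^\circ\|_1=o(d^{-\kappa})$.

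Draw $\lceil\exp(c'5^{d/4})\rceil$ independent copies, with $c'$ small. With positive probability, all their functions $f^\circ$ are $c_0c_1d^{-\kappa}/2$ apart in $L^1(\gamma)$, and half of the copies satisfy $\|f-f^\circ\|_1\le c_0c_1d^{-\kappa}/8$. Thus $\Sigma_s$ contains at least $\exp(e^{cd})$ functions that are $cd^{-\kappa}$ apart.

Use them in the Gaussian submodel with $Q_x=F_x$. The Kullback–Leibler divergences between the sample laws are at most $2\hat{\mathbf n}$. With $d=\lceil C\log\hat{\mathbf n}\rceil$, Fano's inequality **(Tsybakov. 2009)** gives $\mathcal R_{\mathbf n}\ge c(\log\hat{\mathbf n})^{-\kappa}$.

Finally, consider the constants $\theta=0$ and $\theta=\varepsilon$. Their Gaussian error laws are within total variation $\varepsilon/(1-\varepsilon)$, so suitable outlier laws make the two contaminated laws equal. Hence $\mathcal R_{\mathbf n}\ge\varepsilon/2$. ∎

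### Proof of Lemma 2

Write $d=2^{k_0}$ and $r=d^{-\kappa}$.

**Step 1: reduction to finite dimension.** By (H1), the norm of block $k$ of the Gaussian series has root mean square at most $C2^{-kH}\sqrt{k+1}$. Also $|g(x)-g(y)|\le\|x-y\|^{\min(s,1)}$. For a large constant $B$, deleting the blocks $k>Bk_0$ therefore changes $g$ by at most $r$ in $L^2$. We may thus regard $g$ as a function of $\xi\in\mathbb R^D$, where $D\le Cd^B$.

It suffices to find a space of functions of $\xi$. Conditional expectation given the sum of the full series then maps it into $L^2(\gamma)$, without increasing its dimension or its distance to the original $g$.

**Step 2: a spectral weight.** For block $k$, put $m=k-k_0$ and
$$w_k=\begin{cases}4^{Hm},&m\le0,\\1+m,&m>0,\end{cases}\qquad p_k=2\max(w_k,1),\qquad b_k=\min(w_k,1)^2.$$
Define
$$\Lambda_k(\nu)=p_k\sum_{j\in J_k}\log(1+b_k\nu_j),\qquad\mathcal E_k(u)=\sum_\nu\Lambda_k(\nu)\hat u_\nu^2,\qquad\mathcal E=\sum_k\mathcal E_k .$$
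Let $\nabla_k$ be the gradient in the variables of $J_k$, and let $|\cdot|_1,|\cdot|_2$ be the usual vector norms. Since $p_kb_k\le2w_k^2$ and $p_k\sqrt{b_k}=2w_k$, Lemma 1 gives
$$\mathcal E_k(u)\le2w_k^2\,\mathbb E|\nabla_ku|_2^2,\qquad\mathcal E_k(u)\le12w_k\,\mathbb E\big(|u|\,|\nabla_ku|_1\big).\tag{5}$$

The sum $\sum_{i\ge0}(1+b_ki)^{-p_k}$ is at most $1+16^{H|m|}$ when $m\le0$, and at most $1+4^{-m}$ when $m>0$. Since $\operatorname{Card}J_k\le Cd2^m$,
$$\log\sum_\nu e^{-\sum_k\Lambda_k(\nu)}\le Cd\sum_{m\le0}2^m(1+|m|)+Cd\sum_{m>0}2^{-m}\le Cd.$$
Let $V$ be spanned by the Hermite polynomials with $\sum_k\Lambda_k(\nu)\le Ad$. Then
$$\dim V\le e^{(A+C)d},\qquad\operatorname{dist}(u,V)^2\le\frac{\mathcal E(u)}{Ad}.$$
By taking $A$ large, it is enough to prove
$$\mathcal E(g)\le Cd\,\Theta^2,\qquad\text{where }\Theta=\|g\|_2+r,\tag{6}$$
or the same bound for a function within $r$ of $g$.

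**Step 3: the case $s\le1$.** Put $\varrho=d^{-H-1}$, so that $r=\varrho^s$. Let $g_1(x)=\inf_y\{g(y)+\varrho^{s-1}\|x-y\|\}$. Then $|g-g_1|\le r$, and $|\nabla_kg_1|_1\le\varrho^{s-1}\sigma_k$ by (H1). Since $\sum_kw_k\sigma_k\le Cd^{-H}$, the second bound in (5) gives $\mathcal E(g_1)\le Cdr\|g_1\|_2\le Cd\,\Theta^2$.

From now on $s>1$, so $q\ge1$.

**Step 4: smoothing with bounded steps.** Fix a large integer $i_0$. There is a smooth density $p$, supported in some $[-L,L]$, that has finite Fisher information and the same first $i_0$ moments as the standard normal law. To construct it, multiply the normal density by the square of a wide smooth cutoff. Then restore the moments of orders $0,\dots,i_0$ by a small smooth correction supported in $(-1,1)$.

Let $U_j$ be independent with density $p$. Fix a block $k$, and put
$$\omega=\omega_k=w_k(1+|m|)\,d^{-1/2},\qquad\beta=\sqrt{1-\omega^2}.$$
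For large $d$ we have $\omega\le d^{-1/4}$. Define $Tu(\xi)=\mathbb E_Uu(\xi')$, where $\xi'_j=\beta\xi_j+\omega U_j$ for $j\in J_k$ and the other coordinates are unchanged.

We have $\partial_jTu=-(\beta/\omega)\,\mathbb E_U[u(\xi')(p'/p)(U_j)]$. The scores $(p'/p)(U_j)$ are orthogonal, so Bessel's inequality gives
$$|\nabla_kTu|_2^2\le C\omega^{-2}\,T(u^2).\tag{7}$$

Let $\mathrm{He}_i$ be the orthonormal Hermite polynomials. For $j\in J_k$, Mehler's formula gives $\mathbb E\,\mathrm{He}_i(\xi'_j)=\omega^i\,\mathbb E\,\mathrm{He}_i(U_j)$, which vanishes for $1\le i\le i_0$. Moreover $|\mathrm{He}_i(t)|\le e^{t^2/4}$ **(Indritz. 1961)**. The $\chi^2$ divergence of the law of $\xi'$ from that of $\xi$ is therefore at most $(1+C\omega^{2i_0})^D-1$. This is at most $r^4$ when $i_0$ is a large enough constant. Hence
$$\mathbb E\,T(u^2)\le\|u\|_2^2+r^2\sup u^2.\tag{8}$$

Put
$$u_k=\prod_{i=1}^q(I-\beta^{-i}T)\,g.$$
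Then $g-u_k$ is a combination of $Tg,\dots,T^qg$ with bounded coefficients. By (7), (8) and Jensen's inequality,
$$\|u_k\|_2\le C\Theta,\qquad\mathbb E|\nabla_k(g-u_k)|_2^2\le C\omega_k^{-2}\Theta^2.\tag{9}$$

**Step 5: the gradient of $u_k$.** Let $\mathcal Q=\{\xi:\max_{j\in J_k}|\xi_j|\le2L/\omega\}$, a convex set. If $\xi\in\mathcal Q$, then $\xi'\in\mathcal Q$, because $\beta\le1-\omega^2/2$. In addition $\max_j|\xi'_j-\xi_j|\le3L\omega$.

Let $D_k^i$ denote the $i$th derivative in the variables of $J_k$. Let $\langle u\rangle_i$ be the supremum over $\mathcal Q$ of the norm of $D_k^iu$ as a multilinear form on $\ell_\infty(J_k)$. Put $u^{(i)}=\prod_{l=i}^q(I-\beta^{-l}T)g$ and $u^{(q+1)}=g$. Since $D_k^iT=\beta^iTD_k^i$,
$$D_k^iu^{(i)}=(I-T)D_k^iu^{(i+1)}.$$
For $i<q$, the mean value theorem gives $\langle u^{(i)}\rangle_i\le3L\omega\,\langle u^{(i+1)}\rangle_{i+1}$. For $i=q$, (H1) and the Hölder condition give $\langle u^{(q)}\rangle_q\le\sigma_k^q(3L\omega\sigma_k)^{s-q}$. Thus
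$$|\nabla_ku_k|_1\le C\sigma_k^s\omega_k^{s-1}\quad\text{on }\mathcal Q.\tag{10}$$
Outside $\mathcal Q$ we have $|u_k|\,|\nabla_ku_k|_1\le C$, and $\mathbb P(\mathcal Q^c)\le2De^{-c\sqrt d}$.

**Step 6: summation.** We have $\mathcal E_k(g)\le2\mathcal E_k(u_k)+2\mathcal E_k(g-u_k)$. Apply the second bound in (5) to $u_k$ and the first to $g-u_k$. By (9) and (10),
$$\mathcal E_k(g)\le Cw_k\sigma_k^s\omega_k^{s-1}\Theta+Cw_k^2\omega_k^{-2}\Theta^2+Cw_kDe^{-c\sqrt d}.$$
Here
$$w_k\sigma_k^s\omega_k^{s-1}\le Cdr\,(w_k2^{-Hm})^s(1+|m|)^{s-1},\qquad w_k^2\omega_k^{-2}=\frac d{(1+|m|)^2}.$$
Both expressions are summable over $m\in\mathbb Z$. The last terms add up to $o(dr^2)$. This proves (6). ∎

### Proof of Lemma 3

Let $G_0$ be the smooth centred Gaussian field on $\mathbb R^d$ with covariance $e^{-|y-y'|^2/2}$. Its derivatives have norm of order $\sqrt d$ at most points, but not everywhere. We remove the exceptional points by a cutoff whose derivatives are bounded independently of $d$.

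**Step 1: bad points.** Let $\mathcal Z$ be a maximal $1$-separated subset of $\mathbb R^d$. Its unit balls cover $\mathbb R^d$, and a ball of radius $R\ge1$ contains at most $(3R)^d$ of its points. Put
$$\mathfrak m(z)=\max_{0\le i\le q+1}\ \sup_{|y-z|\le1}\|D^iG_0(y)\|.$$
Two derivatives of $G_0$ of order at most $q+2$, taken along unit vectors at $y$ and $y'$, have covariance at most $Ce^{-|y-y'|^2/4}$ in absolute value. In particular, the process $D^iG_0(y)[v_1,\dots,v_i]$, indexed by a product of unit balls, has $L^2$ increments at most $C$ times the Euclidean distance. The Sudakov–Fernique inequality gives $\mathbb E\,\mathfrak m(z)\le C\sqrt d$.

Let $R_l=100^l$ and $E_0=\{z\in\mathcal Z:\mathfrak m(z)>K_0\sqrt d\}$. Let $E_{l+1}$ consist of those $z\in E_l$ for which some $z'\in E_l$ satisfies $R_l<|z-z'|\le10R_l$. We claim that, for any given $A$ and a large enough constant $K_0$,
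$$\mathbb P(z\in E_l)\le e^{-Ad2^l}.\tag{11}$$

Call $\{z\}$ a $0$-family with root $z$. An $(l+1)$-family with root $z$ is the union of two $l$-families with roots $z,z'\in\mathcal Z$, where $R_l<|z-z'|\le10R_l$. If $z\in E_l$, some $l$-family with root $z$ is contained in $E_0$.

By induction, an $l$-family lies within $R_l/9$ of its root. The two halves of an $(l+1)$-family are therefore more than $R_l/2$ apart, and an $l$-family has $2^l$ points. The maximal number $t_l$ of $l$-families with a given root satisfies $t_{l+1}\le(30R_l)^dt_l^2$. Hence $t_l\le e^{Cd2^l}$.

Fix an $l$-family $\mathcal W$. Seen from any one of its points, the others form groups of sizes $2^i$ at distances at least $R_i/2$, for $0\le i<l$. By the covariance bound, $\sum_{z\in\mathcal W}\mathfrak m(z)$ is the supremum of a centred Gaussian process with variances at most $C2^l$. Its mean is at most $C2^l\sqrt d$. Gaussian concentration yields
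$$\mathbb P(\mathcal W\subset E_0)\le\exp\{-c(K_0-C)^2d2^l\}.$$
A union bound proves (11).

**Step 2: the cutoff.** Two points of $E_l\setminus E_{l+1}$ are either within $R_l$ of each other or more than $10R_l$ apart. Choose greedily, in a fixed enumeration of $\mathcal Z$, a maximal subset $S_l$ of $E_l\setminus E_{l+1}$ with mutual distances above $R_l$. These distances then exceed $10R_l$.

Fix a smooth $\chi_*:\mathbb R\to[0,1]$ equal to one on $[0,4]$ and to zero on $[9,\infty)$. Put
$$\chi_l(y)=1-\sum_{z\in S_l}\chi_*\big(|y-z|^2/R_l^2\big),\qquad\chi=\prod_{l\ge0}\chi_l.$$
The summands have disjoint supports. Thus $0\le\chi_l\le1$ and $\|D^i\chi_l\|\le CR_l^{-i}$ for $1\le i\le q+1$.

By (11), $\chi_l$ differs from one somewhere on a given unit ball with probability at most $(12R_l)^de^{-Ad2^l}$. For large $A$, these bounds sum to at most $e^{-d}$. The product is therefore almost surely locally finite, and $\mathbb P(\chi(y)\ne1)\le e^{-d}$. Since $\sum_lR_l^{-1}<\infty$, Leibniz's rule gives $\|D^i\chi\|\le C$ for $i\le q+1$.

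Almost surely $\bigcap_lE_l=\emptyset$, so $\chi$ vanishes on the unit ball around every point of $E_0$. On the other unit balls the derivatives of $G_0$ are at most $K_0\sqrt d$. Hence $u=\chi G_0$ satisfies
$$\|D^iu(y)\|\le C_1\sqrt d\qquad(y\in\mathbb R^d,\ 0\le i\le q+1).$$

**Step 3: transfer to $\mathcal F$.** With $W_d$ from (3), put $G=G_0\circ W_d$ and $f=c_1d^{-\kappa}[u\circ W_d]_b$. We take $b=1$ if $s\le1$, and $b=C_1\sqrt d$ if $s>1$.

If $s\le1$, then
$$|f(x)-f(y)|\le c_1d^{-(H+1)s}\min\big(2,\ Cd^{H+1}\|x-y\|\big)\le Cc_1\|x-y\|^s.$$
If $s>1$, the truncation has no effect, and $\|D^if\|\le Cc_1\ell_d^{\,s-i}$ for $i\le q+1$. The bounds for $i=q$ and $i=q+1$ give the Hölder condition. In both cases $f\in\Sigma_s$ for small $c_1$, and (ii) and (iii) follow.

For independent standard normal vectors $\xi,\tilde\xi$ in $\mathbb R^d$, the covariance operator of $G$ has squared Hilbert–Schmidt norm $\mathbb Ee^{-|\xi-\tilde\xi|^2}=5^{-d/2}$. This gives (i). ∎

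### Proof of Theorem 2

The doubling condition gives $\varphi(R)\le C(n/R)^B\varphi(n)$ for $1\le R\le n$ and some $B>0$. The choice $R=n\,\varphi(n)^{1/(2B)}$ yields $\varpi\le C\varphi(n)^c$, so (4) is the required upper bound. The lower bound $\varepsilon/2$ has already been proved. For the other term, we build a field whose sample supports two regression functions equally well.

**Step 1: the field.** Put $\mathfrak t(y)=\tanh(y-\mu)$ and $\Gamma_1(t)=\int\psi(y-t)\mathfrak t(y)\mathfrak g(y)\,dy$. Since $\psi$ is nondecreasing and not constant, $\Gamma_1(0)>0$. Thus $\tau=-\Gamma_0/\Gamma_1$ is smooth near zero, and $\tau(0)=0$.

Let $f,f'$ be independent copies from Lemma 3, and put $\bar\tau(x)=\mathbb E\,\tau(f'(x))$. For large $d$,
$$P_{f,f'}(dx,dy)=\Big[1+\big\{\tau(f(x))+\tau(f'(x))-\bar\tau(x)\big\}\mathfrak t(y)\Big]\mathfrak g(y)\,dy\,\gamma(dx)$$
is a probability law, symmetric in $f$ and $f'$. Its average $P_f$ over $f'$ has
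$$\Gamma(x,t)=\Gamma_0(t)+\tau(f(x))\Gamma_1(t).$$
This vanishes at $t=f(x)$. Since $f$ is uniformly small, $P_f$ satisfies (H3) and (H4) with $\theta=f$ and $Q_x=F_x$.

Fix $f$. Attach to each site $\mathbf j$ an independent uniform label and an independent copy $f'_{\mathbf j}$. Let $\iota(\mathbf i)$ be the site with the largest label in $\mathbf i+[-n,n]^N$. Given the labels and the copies, draw the $Z_{\mathbf i}$ independently from $P_{f,f'_{\iota(\mathbf i)}}$. This field is strictly stationary with marginal $P_f$. Sets of sites more than $2n\sqrt N$ apart are independent.

**Step 2: the mixing condition.** Condition on the labels. Let $A$ be a $[0,1]$-valued function of the observations at $k$ sites, and let $\Phi_A$ be its conditional mean given the copies. A change of the copies changes $\Phi_A$ by at most $C$ times the sum, over the $k$ sites, of the $L^1(\gamma)$ changes in $f'_{\iota(\mathbf i)}$.

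Replacing each copy by its function $f^\circ$ therefore changes $\Phi_A$ by at most $Cke^{-d}$ in mean. After this replacement, $\Phi_A$ is a $Ck$-Lipschitz function of independent copies of $G$. By Lemma 3(i), for large $d$,
$$\mathbb E|\Phi_A-\mathbb E\Phi_A|\le ke^{-cd}.\tag{12}$$

Now replace one observation $Z_{\mathbf i}$ by an independent draw from $P_f$. Up to sign, the mean of $A$ changes by
$$\iint\operatorname{Cov}\big(\tau(f'_{\iota(\mathbf i)}(x)),\ \Phi_{A(\cdot\,;x,y)}\big)\,\mathfrak t(y)\mathfrak g(y)\,dy\,\gamma(dx),$$
where $A(\cdot\,;x,y)$ is $A$ with $Z_{\mathbf i}$ fixed at $(x,y)$. By (12), this is at most $ke^{-cd}$ in absolute value. Doing this at all $k$ sites and using (12) once more gives
$$\mathbb E\big|\Phi_A-P_f^{\otimes k}A\big|\le2k^2e^{-cd}.$$
The number $P_f^{\otimes k}A$ does not depend on the labels, so the bound also holds without conditioning on them.

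Observations at disjoint sets of sites are conditionally independent. Thus, with $k$ the smaller cardinality, the left side of (1) is at most
$$\min(1,2k^2e^{-cd})\le2ke^{-cd/2}.$$
Condition (1) holds as soon as $2e^{-cd/2}\le\varphi(2n\sqrt N)$. By doubling, $d=\lceil C\log(1/\varphi(n))\rceil$ suffices.

**Step 3: symmetry.** Consider the windows $\mathbf i+[-n,n]^N$, $\mathbf i\in I_{\mathbf n}$. With probability at least $3^{-N}$, the largest label in their union lies in their intersection. Then $\iota$ is constant on $I_{\mathbf n}$, and the sample consists of conditionally independent draws from a single law $P_{f,f'}$.

Now let $f$ be random too. On this event, the joint law of $f$, $f'$ and the sample is unchanged when $f$ and $f'$ are exchanged. Every estimator therefore satisfies
$$\mathbb E\|\tilde\theta-f\|_1\ge\tfrac12\,3^{-N}\,\mathbb E\|f-f'\|_1\ge cd^{-\kappa}.$$
This is the lower bound. The last assertion follows by comparison with Theorem 1. ∎

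### Proof of Theorem 3

Take $d=\lceil128\Lambda^2\log\hat{\mathbf n}\rceil$, $\ell=\ell_d$ and $\ell'=\ell^{\min(s,1)}$. For a unit vector $v\in\mathbb R^d$, put
$$\theta_v(x)=\begin{cases}\tfrac12\ell^s\sin\langle v,W_dx\rangle,&s\le1,\\[2pt]\tfrac12\sin(\ell\langle v,W_dx\rangle),&s>1.\end{cases}$$
Then $\theta_v\in\Sigma_s$. In both cases $\theta_v(x)=\ell'\varsigma(\langle v,W_dx\rangle)$, where $\varsigma$ is odd and $\frac12$-Lipschitz, and $|\varsigma(t)|\ge|t|/4$ for $|t|\le1$.

Draw $x$ from $\gamma$ and $v$ uniformly on the sphere, independently of the covariates and errors. Write $z=W_dx$ and $z_{\mathbf i}=W_dX_{\mathbf i}$. The reflected vector $v'=v-2\langle v,z\rangle z/|z|^2$ is also uniform, given $x$, the covariates and the errors.

We have $|z|^2/d\to1$ in probability. On $\{|z|^2\ge d/2\}$, a Gaussian union bound shows that
$$\max_{\mathbf i}|\langle z,z_{\mathbf i}\rangle|\le\frac{|z|^2}{4\Lambda}$$
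with conditional probability at least $1-2/\hat{\mathbf n}$. With probability bounded below, this inequality holds together with $\frac12\le|\langle v,z\rangle|\le1$.

On that event, generate responses from $\theta_v$ and from $\theta_{v'}$ with the same errors. They differ by at most $\ell'|\langle v,z\rangle|/(4\Lambda)$, so the two estimates at $x$ differ by at most $\ell'|\langle v,z\rangle|/4$. On the other hand, $|\theta_v(x)-\theta_{v'}(x)|\ge\ell'|\langle v,z\rangle|/2$. The two estimation errors therefore add up to at least $\ell'/8$. They have the same law, so the $L^1(\gamma)$ risk averaged over $v$ is at least $c\ell'$. ∎

## References (APA)

Abeidallah, M., A. Belguerna, and Z. Laala. 2022. Asymptotic properties of the robust regression estimator by using the local linear method: Case of spatial functional data. Turkish Journal of Computer and Mathematics Education 13 (3):830–843.

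Adcock, B., M. Griebel, and G. Maier. 2024. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv preprint.

Adcock, B., G. Maier, and R. Parhi. 2025. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

Adler, R. J., and J. E. Taylor. 2007. Random fields and geometry. New York: Springer.

Barrientos-Marin, J., F. Ferraty, and P. Vieu. 2010. Locally modelled regression and functional data. Journal of Nonparametric Statistics 22:617–632.

Bizeul, P., and B. Klartag. 2025. Entropy and learning of Lipschitz functions under log-concave measures. arXiv preprint.

Bronski, J. C. 2003. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. Journal of Theoretical Probability 16:87–100.

Cressie, N. 1993. Statistics for spatial data. New York: Wiley.

Durand, B., A. Romashchenko, and A. Shen. 2012. Fixed-point tile sets and their applications. Journal of Computer and System Sciences 78:731–764.

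Ferraty, F., and S. Nagy. 2022. Scalar-on-function local linear regression and beyond. Biometrika 109:439–455.

Ferraty, F., and P. Vieu. 2006. Nonparametric functional data analysis. New York: Springer.

Friedgut, E., and G. Kalai. 1996. Every monotone graph property has a sharp threshold. Proceedings of the American Mathematical Society 124:2993–3002.

Huber, P. J. 1964. Robust estimation of a location parameter. Annals of Mathematical Statistics 35:73–101.

Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell. 2022. Reproducibility in learning. Proceedings of the 54th ACM Symposium on Theory of Computing.

Indritz, J. 1961. An inequality for Hermite polynomials. Proceedings of the American Mathematical Society 12:981–983.

Jirak, M., A. Kneip, A. Meister, and M. Pahl. 2025. Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

Klivans, A., R. O'Donnell, and R. Servedio. 2008. Learning geometric concepts via Gaussian surface area. Proceedings of the 49th IEEE Symposium on Foundations of Computer Science.

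Ledoux, M. 1994. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. Bulletin des Sciences Mathématiques 118:485–510.

Mas, A. 2012. Lower bound in regression for functional data by representation of small ball probabilities. Electronic Journal of Statistics 6:1745–1778.

Meister, A. 2016. Optimal classification and nonparametric regression for functional data. Bernoulli 22:1729–1744.

Meyer, Y., F. Sellan, and M. S. Taqqu. 1999. Wavelets, generalized white noise and fractional integration: The synthesis of fractional Brownian motion. Journal of Fourier Analysis and Applications 5:465–494.

Tran, L. T. 1990. Kernel density estimation on random fields. Journal of Multivariate Analysis 34:37–53.

Tsybakov, A. B. 2009. Introduction to nonparametric estimation. New York: Springer.
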